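\documentclass[reqno,a4paper]{article}
\usepackage{amsmath,amssymb,amsfonts,cite}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\renewcommand{\div}{\operatorname{div}}
\DeclareMathOperator*{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\norm}[1]{\|#1\|}
\newcommand\Om{\Omega}
\newcommand\Qad{Q_{\mathrm{ad}}}
\newcommand\bu{\boldsymbol{u}}
\newcommand\bv{\boldsymbol{v}}
\newcommand\bU{\mathbf{U}}
\newcommand\tc{\tilde c}
\newcommand\eps{\varepsilon}
\newcommand\cC{\mathcal{C}}
\newcommand\cF{\mathcal{F}}
\newcommand\cI{\mathcal{I}}
\newcommand\cJ{\mathcal{J}}
\newcommand\cL{\mathcal{L}}
\newcommand\cN{\mathcal{N}}
\newcommand\cP{\mathcal{P}}
\newcommand\dd{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{asmp}{Assumption}[section]
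\newenvironment{proof}{\noindent{\it Proof.}}{\hfill$\square$\medskip}
\allowdisplaybreaks

\title{Uniqueness and error estimates for the optimal control of immiscible flow with point and line wells under gradual start-up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study incompressible two-phase flow driven by wells that are points in two dimensions or curves in three, so that the Darcy velocity is not square integrable. The reservoir is periodic or a box, the rock properties are Lipschitz, the initial saturation is in $W^{2,\infty}$, and the capillary diffusion is nondegenerate. We prove that weak solutions are unique and stable for every mobility ratio and for arbitrarily large bounded rates, provided that an injector exceeds a fixed threshold rate only after it has been flowing for some time. This covers every continuous schedule starting from rest. For such controls, an upwind finite volume element scheme converges at an algebraic rate, with no regularity hypothesis on the solution and no relation between mesh size, time step and well radius. The same holds for the optimal values of the associated water flooding problem. The exponent is positive but not explicit.
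\end{abstract}

\section{Introduction}

\paragraph{Scope.}
A water flood is operated through its wells. A wellbore is about four orders of magnitude smaller than the reservoir, so at field scale it is a point in a planar model and a curve in a three-dimensional one. Choosing the rates so as to leave little oil behind is therefore an optimal control problem for an elliptic--parabolic system with measure data.

Kumar, Ruiz Baier and Sandilya \cite{krs} pose this problem with Dirac wells. Following \cite{chang}, they replace the wells by bounded densities of fixed width, and derive first order error estimates assuming that the velocity $\bu$ and the saturation gradient $\nabla c$ are bounded. These bounds do not persist when the wells shrink. At distance $r$ from a well, $|\bu|$ is of size $1/r$. Even with constant coefficients and a linear flux, the steady radial profile at an injector is $r^{\mathrm{Pe}}$, where the P\'eclet number $\mathrm{Pe}$ is proportional to the rate. Two questions about the original problem thus remain. Does a control determine a state? Do computations approximate that state at a definite rate?

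\paragraph{Singular wells in porous media flow.}
For distributed wells, uniqueness theorems for displacement models are available under various regularity or structural hypotheses (see e.g.\ \cite{ks,feng,chen} and the recent work \cite{ckl}). For wells modelled by measures, Fabrie and Gallou\"et \cite{fg} prove existence of weak solutions in the miscible and immiscible cases. Droniou and Talbot \cite{dt14,dt18} extend the miscible result to velocity-dependent dispersion. These are existence theorems obtained by compactness. Error estimates with point wells go back to Douglas, Ewing and Wheeler \cite{dew,ew}. They concern unit mobility ratio, where the pressure equation decouples from the transport equation. We know of no published uniqueness theorem or convergence rate for the coupled problem with singular wells.

The difficulty is that convection, diffusion and the coupling through the mobility all scale in the same way at a well. Short times therefore give no smallness. Moreover, Tan and Homsy \cite{th} find that radial miscible injection at an adverse mobility ratio is linearly unstable above a critical P\'eclet number, with perturbations that grow like powers of time. This suggests that the way in which an injector is opened matters.

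\paragraph{Main results.}
We work in two or three dimensions, with any finite number of independently controlled wells. As in \cite{krs}, the capillary diffusion is nondegenerate. The precise hypotheses on the reservoir and the data are Assumptions \ref{as1} and \ref{as2}. We find a threshold $q_\flat>0$ and call a control \emph{gradual} if, for some $\tau>0$, the rate $q_j$ of each injector satisfies
\[
q_j(t)>q_\flat\quad\Longrightarrow\quad q_j\ge\tau\ \text{ on }[t-\tau,t].
\]
Large rates, jumps and abrupt shut-ins are allowed, and nothing is asked of the producers. For every mobility ratio we prove the following.
\begin{enumerate}
\item A gradual control has exactly one weak solution, which is H\"older stable under arbitrary admissible perturbations of the control. Uniqueness also holds for a Baire generic admissible control (Theorem \ref{thm:wp}).
\item For gradual controls, an upwind finite volume element (FVE) scheme with wells of radius $\sigma\ge0$ has error at most $C(h+\Delta t+\sigma)^\theta$. Here $C$ and $\theta>0$ depend on the control only through $\tau$ (Theorem \ref{thm:err}).
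\item On a weakly closed set of controls with a common $\tau$, the optimal values converge at this rate and the discrete optimal controls converge strongly to the optimal set (Theorem \ref{thm:oc}).
\end{enumerate}
The exponent $\theta$ is not explicit and we do not claim that it is sharp. Our scheme is the box method with upwinding (cf.\ \cite{forsyth}). The proof uses its maximum principle and does not cover the mixed and discontinuous scheme of \cite{krs}.

The argument has three parts. First, every distributional solution satisfies entropy identities across the wells. Second, these identities give H\"older continuity at the producers and show that a flowing injector clears the oil from its neighbourhood. Here we adapt, to a nonlinear flux, the De Giorgi--Nash arguments developed for the drift $1/r$ in axisymmetric Navier--Stokes flow \cite{csty,lz,nu}. Third, we compare an exact and an approximate solution. A relative energy estimate, used for numerical purposes as in \cite{ghmn}, applies wherever the saturation is uniformly H\"older continuous. It does not apply at an injector that is starting up. There we use a duality estimate in $L^m$ with $m>2$, of the type in \cite{cdf}, because the Hardy inequality needed in codimension two holds for the exponent $m'<2$ and fails for the exponent $2$.

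\paragraph{Outline.}
Section \ref{sec:model} contains the model and the notions of weak and approximate solution. The scheme and its consistency are the subject of Section \ref{sec:fve}. Section \ref{sec:reg} describes the saturation near the wells, and Section \ref{sec:stab} proves the stability estimate. The main theorems follow in Section \ref{sec:error}.

\section{Governing equations and preliminary results}\label{sec:model}

Let $\Om$ be a box in $\mathbb{R}^d$, $d\in\{2,3\}$, with opposite faces identified. A box with no-flow boundary conditions, such as the quarter five-spot, is included by even reflection, the assumptions below being imposed on the reflected data. The injectors and producers are indexed by finite sets $\cI$ and $\cP$. Well $j$ is a probability measure $\mu_j$ with support $\Gamma_j$. We write $\Gamma^+$ and $\Gamma^-$ for the unions of the injectors and of the producers, and $\Gamma=\Gamma^+\cup\Gamma^-$. Given $T,\hat q>0$, set
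\[
\Qad=\Big\{q\in L^\infty(0,T)^{\cI\cup\cP}:\ 0\le q_j\le\hat q,\ \sum_{\cI}q_j=\sum_{\cP}q_j\Big\},\qquad
\mu^+=\sum_{\cI}q_j\mu_j,\quad \mu^-=\sum_{\cP}q_j\mu_j .
\]
For prices $\tilde w,\alpha_0>0$, the cost is
\begin{equation}\label{cost}
\cJ(q)=\frac{\tilde w}{2}\int_\Om c(T)^2+\frac{\alpha_0}{2}\int_0^T|q|^2 ,
\end{equation}
where the oil saturation $c$, the pressure $p$ and the velocity $\bu$ solve
\begin{equation}\label{sys}
\begin{aligned}
\bu=-\kappa\lambda(c)\nabla p,\qquad \div\bu&=\mu^+-\mu^-&&\text{in }\Om\times(0,T),\\
\phi\,\partial_tc+\div\big(f(c)\bu-\kappa D(c)\nabla c\big)&=0&&\text{in }(\Om\setminus\Gamma^-)\times(0,T),
\end{aligned}
\end{equation}
with $c(0)=c_0$. In the notation of \cite{krs}, $f=\lambda_o$ and $D=\lambda\lambda_o\lambda_wp_c'$. The oil balance holds across the injectors because only water is injected. We impose nothing at the producers, since Lemma \ref{lem:ent} shows that the sink term appears by itself.

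\begin{asmp}\label{as1}
The functions $\phi,\kappa$ are positive and Lipschitz on $\Om$. The functions $\lambda,D,f$ belong to $C^2[0,1]$, with $\lambda>0$, $D>0$, $f'\ge0$, $f(0)=0$ and $f>0$ on $(0,1]$. Finally, $c_0\in W^{2,\infty}(\Om)$ and $0\le c_0\le1$.
\end{asmp}

\begin{asmp}\label{as2}
The sets $\Gamma_j$ are disjoint, and there is $K$ such that $K^{-1}\rho^{d-2}\le\mu_j(B_\rho(x))\le K\rho^{d-2}$ for all $x\in\Gamma_j$ and $0<\rho\le1$.
\end{asmp}
This holds for Dirac masses when $d=2$, and for normalised arc length on piecewise $C^1$ curves when $d=3$. Both assumptions are in force throughout. By \emph{the data} we mean the objects in them, together with $T$ and $\hat q$.

\begin{definition}\label{def:grad}
For $j\in\cI$, extend $q_j$ to negative times by $+\infty$ if $c_0$ vanishes on $\Gamma_j$, and by $0$ otherwise. Given $q_\flat,\tau>0$, let $Q_\tau$ be the set of those $q\in\Qad$ having a representative such that, for all $j\in\cI$ and $t\in[0,T]$,
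\[
q_j(t)>q_\flat\quad\Longrightarrow\quad q_j\ge\tau\ \text{ on }[t-\tau,t].
\]
\end{definition}
The threshold $q_\flat$ will be fixed in Lemma \ref{lem:short}. Whatever its value, uniform continuity shows that every continuous $q\in\Qad$ with $q(0)=0$ lies in some $Q_\tau$, with $\tau$ determined by its modulus of continuity.

\paragraph{Notation and elliptic estimates.}
We write $\norm{\cdot}_\ell$ for the $L^\ell$ norm, $\ell'$ for the conjugate exponent, and $w_\delta$ for the spatial mollification of $w$ at scale $\delta$. Constants $C_0$ depend only on the data and on fixed exponents. Constants $C$ and $\theta>0$ may also depend on $\tau$, on fixed cut-off functions and on the mesh regularity. They may change from line to line.

Fix $R\le1$ such that the periods of $\Om$ and the distances between wells exceed $20R$. Put
\[
r(x)=\min\{\dist(x,\Gamma),R\},\qquad \cN_j(\rho)=\{\dist(\cdot,\Gamma_j)<\rho\},\qquad
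[V]_s=\sup_{x,\ \rho\le R}\rho^{1-d/s}\norm{V}_{L^s(B_\rho(x))}.
\]
A covering argument and Assumption \ref{as2} give
\begin{equation}\label{vol}
|\{r<\delta\}\cap B_\rho|\le C_0\delta^2\rho^{d-2}\quad(\delta\le\rho),\qquad\text{and hence}\qquad [1/r]_s\le C_0\quad(s<2).
\end{equation}
We use three known facts. In the first two, $A$ is measurable and lies between fixed positive constants.
\begin{itemize}
\item[(F1)] The Green function of $-\div A\nabla$ on $\Om$ is bounded in $W^{1,1}$, uniformly in the pole. For some $\alpha>0$ it satisfies $|G(x,y)-G(x',y)|\le C_0|x-x'|^\alpha|x-y|^{2-d-\alpha}$ when $2|x-x'|\le|x-y|$. See \cite{gw,dm}; the estimates are local and carry over to the torus.
\item[(F2)] For $s$ close to $2$, $-\div A\nabla$ is an isomorphism between the zero-mean subspaces of $W^{1,s}$ and $W^{-1,s}$, with uniform bounds \cite{meyers}.
\item[(F3)] If $1<\ell<s<2$, then $\norm{Vw}_\ell\le C_0[V]_s\norm{w}_{W^{1,\ell}}$ \cite{cf}. In particular $\norm{w/r}_\ell\le C_0\norm{w}_{W^{1,\ell}}$ for $1<\ell<2$.
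\end{itemize}

\begin{lemma}\label{lem:p}
Fix admissible rates $q$ and a measurable $c:\Om\to[0,1]$. The first line of \eqref{sys} has a unique zero-mean solution $p\in\bigcap_{s<2}W^{1,s}$. Its velocity $\bU[c,q]$ is linear in $q$. For $s<2$, $\rho\le R$ and $r=r(x)>0$,
\begin{equation}\label{morrey}
[\nabla p]_s\le C_0,\qquad [\mathbf{1}_{\cN_j(\rho)}\nabla p]_s\le C_0(q_j+\rho^\alpha),\qquad \int_{B_{r/4}(x)}|\nabla p|^2\le C_0r^{d-2}.
\end{equation}
For $s<2$ close to $2$,
\begin{equation}\label{cont}
\norm{\bU[c,q]-\bU[\tc,q]}_s\le C_0\norm{c-\tc}_2^\theta,\qquad \norm{\mu_j(\cdot+y)-\mu_j}_{W^{-1,s}}\le C_0|y|^{2/s-1}.
\end{equation}
\end{lemma}
\begin{proof}
Define $p$ by the Green function, and let $\Gamma_j$ be the well nearest to $x$. Summing (F1) over dyadic shells around $x$ gives $\osc_{B_{r/2}(x)}p\le C_0(q_j+r^\alpha)$. By Caccioppoli's inequality,
\[
\int_{B_\varrho(x)}|\nabla p|^2\le C_0(q_j+r^\alpha)^2\varrho^{d-2}\qquad\text{for }\varrho\le r/4 .
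\]
Larger balls are covered by balls $B_{r(y)/4}(y)$ with bounded overlap, and \eqref{vol} yields \eqref{morrey}. Uniqueness follows from (F2). So does $\norm{\nabla(p-\tilde p)}_s\le C_0\norm{(c-\tc)\nabla p}_s$, where $\tilde p$ is the pressure for $\tc$. H\"older's inequality then gives the first bound in \eqref{cont}.

The field $V=\nabla\Delta^{-1}(\mu_j-|\Om|^{-1})$ satisfies $|V|\le C_0/r$ and $|\nabla V|\le C_0/r^2$. Splitting $\Om$ at $r=2|y|$ gives $\norm{V(\cdot+y)-V}_s^s\le C_0|y|^{2-s}$, which is the second bound.
\end{proof}

For a function $\eta$ on $[0,1]$ we set
\[
G_\eta(z)=\int_0^z\eta'f',\qquad \Theta_\eta(z)=\int_0^z\eta'D,\qquad \Theta(z)=\int_0^zD .
\]

\begin{definition}
A weak solution for $q\in\Qad$ is a function $c\in L^2(0,T;H^1(\Om))$ with $0\le c\le1$ such that, with $\bu=\bU[c,q]$,
\[
\int_\Om\phi\,(c(t)-c_0)\,\omega=\int_0^t\!\!\int_\Om\big(f(c)\bu-\kappa\nabla\Theta(c)\big)\cdot\nabla\omega\qquad\forall t\in[0,T],\ \omega\in C_c^1(\Om\setminus\Gamma^-).
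\]
\end{definition}

Such a function has no trace on $\Gamma$ and cannot be used as a test function. The next result provides a substitute.

\begin{lemma}\label{lem:ent}
A weak solution belongs to $C([0,T];L^2(\Om))$. There is a measurable family $\nu_{x,t}$, $x\in\Gamma$, of probability measures on $[0,1]$ such that, for every $\eta\in C^1$ that is piecewise $C^2$,
\begin{equation}\label{ent}
\phi\,\partial_t\eta(c)+\div\big(G_\eta(c)\bu-\kappa\nabla\Theta_\eta(c)\big)+\kappa\eta''(c)D(c)|\nabla c|^2=-\langle\nu,G_\eta\rangle\mu^-
\end{equation}
in distributions on all of $\Om\times(0,T)$. If $c$ takes values in a closed interval on an open cylinder, then $\nu$ is supported in that interval there.
\end{lemma}
\begin{proof}
Off $\Gamma$ the velocity is solenoidal and locally in $L^\infty(L^2)$, so $\partial_tc\in L^2(H^{-1}_{\rm loc})$. This gives \eqref{ent} off $\Gamma$ by the usual chain rule. Since $c$ is bounded, it also gives the continuity in time.

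Let $\chi^\delta$ vanish for $r<\delta$ and equal one for $r>2\delta$, with $|\nabla\chi^\delta|\le C_0/\delta$. By \eqref{vol}, $\norm{\nabla\chi^\delta}_2\le C_0$. For $w\in H^1(\Om)$,
\[
\int w\,\bu\cdot\nabla\chi^\delta=\int w_\delta\dd(\mu^+-\mu^-)+\int(w-w_\delta)\bu\cdot\nabla\chi^\delta+\int(1-\chi^\delta)\bu\cdot\nabla w_\delta .
\]
By \eqref{vol} and \eqref{morrey}, $\int_{\{\delta<r<2\delta\}}|\bu|^2\le C_0$ and $|\bu|_\delta\le C_0/\delta$. Hence the last two terms are at most $C_0\norm{\nabla w}_{L^2(\{r<3\delta\})}$, which tends to zero.

Let $\nu^\delta_{x,t}$ be the probability measure defined by $\langle\nu^\delta_{x,t},g\rangle=(g(c))_\delta(x,t)$. Along a subsequence, $\nu^\delta$ converges weakly-$*$, with respect to $\sum_j\mu_j\otimes\mathrm{d}t$, to a family $\nu$ with the stated support property. Test the identity off $\Gamma$ with $\psi\chi^\delta$, where $\psi$ is smooth, and take $w=G_\eta(c)\psi$ above. The diffusive term containing $\nabla\chi^\delta$ tends to zero. We obtain \eqref{ent} with right-hand side $\langle\nu,G_\eta\rangle(\mu^+-\mu^-)$. For $\eta(z)=z$, the weak formulation forces $\langle\nu,f\rangle\mu^+=0$. Since $f>0$ on $(0,1]$, $\nu$ is the Dirac mass at $0$ almost everywhere for $\mu^+\mathrm{d}t$. As $G_\eta(0)=0$, the proof is complete.
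\end{proof}

All the approximations that we consider satisfy a perturbed form of \eqref{ent}.

\begin{definition}\label{def:eps}
Let $q\in\Qad$ and $\eps>0$. Let $\tc\in L^2(0,T;H^1(\Om))$ be defined at every time, with $0\le\tc\le1$, and put $\tilde\bu=\bU[\tc,q]$. We call $\tc$ an $\eps$-solution for $q$, with time set $\Lambda\subset[0,T]$, if
\[
\{0,T\}\subset\Lambda,\qquad |[0,T]\setminus\Lambda|\le\eps,\qquad \norm{\tc(0)-c_0}_2\le\eps,
\]
and if, for some measurable family $\nu$ of probability measures on $[0,1]$,
\begin{equation}\label{eps}
\begin{split}
\Big[\int\phi\,\eta(\tc)\omega\Big]_{t_0}^{t_1}&+(\min\eta'')\iint\kappa D(\tc)|\nabla\tc|^2\omega+\iint\langle\nu,G_\eta\rangle\omega\dd\mu^-\mathrm{d}t\\
&\le\iint\big(G_\eta(\tc)\tilde\bu\cdot\nabla\omega+\Theta_\eta(\tc)\div(\kappa\nabla\omega)\big)+\eps\norm{\omega}_{C^2}.
\end{split}
\end{equation}
This is required for all $t_0<t_1$ in $\Lambda$, all $0\le\omega\in C^2(\Om)$, and all convex $\eta\in C^2[0,1]$ with $\eta(0)=0$ and $|\eta'|\le1$. The time integrals are over $(t_0,t_1)$.
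\end{definition}

By Lemma \ref{lem:ent}, a weak solution is an $\eps$-solution for every $\eps$, with $\Lambda=[0,T]$. The choices $\eta(z)=\pm z$ in \eqref{eps} give the oil balance up to an error $C_0\eps\norm{\omega}_{C^2}$, for $\omega$ of any sign. The choice $\eta(z)=z^2/2$, $\omega=1$ bounds $\tc$ in $L^2(H^1)$ when $\eps\le1$.

\begin{lemma}\label{lem:comp}
Let $c_n$ be $\eps_n$-solutions for controls $q_n$, with $\eps_n\to0$ and $q_n\rightharpoonup q$ in $L^2(0,T)$. A subsequence converges in $L^2(\Om\times(0,T))$ to a weak solution $c$ for $q$, and $c_n(T)\rightharpoonup c(T)$.
\end{lemma}
\begin{proof}
On the time set of $c_n$, each Fourier coefficient of $\phi c_n(t)$ differs by $o(1)$ from a function of $t$ whose Lipschitz constant is independent of $n$. The Arzel\`a--Ascoli theorem and the bound in $L^2(H^1)$ give strong convergence of a subsequence to a weakly continuous limit, and weak convergence at $t=T$. By \eqref{cont} and linearity in $q$, $f(c_n)\bU[c_n,q_n]\rightharpoonup f(c)\bU[c,q]$ in $L^1$. We can thus pass to the limit in the oil balance.
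\end{proof}

\section{Finite dimensional formulation}\label{sec:fve}

\paragraph{Spatial discretisation.}
Consider a shape-regular and quasi-uniform family of simplicial meshes of $\Om$, of size $h$, with no obtuse (dihedral) angles. Let $V_h$ be the space of continuous piecewise linear functions, with nodes $x_i$, nodal basis $\varphi_i$ and interpolant $I_h$. The angle condition means that $\nabla\varphi_i\cdot\nabla\varphi_l\le0$ for $i\ne l$. Let $\Phi_i$ be the integral of $\phi$ over the barycentric dual cell of $x_i$, and put $a_{il}=-\int\kappa\nabla\varphi_i\cdot\nabla\varphi_l\ge0$ for $i\neq l$.

We allow each $\mu_j$ to be replaced by $\mu_j^\sigma=\varrho_j*\mu_j$, where $\varrho_j$ is a probability measure supported in $\{|y|\le\sigma\}$. The value $\sigma=0$ gives the exact wells. Normalised indicator functions give the regularisation used in \cite{krs}.

\paragraph{Temporal discretisation.}
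Let $t^n=n\Delta t$ with $t^N=T$, and let $q^n$ be the mean of $q$ over $(t^{n-1},t^n)$. Set $\mu_i^+=\sum_{\cI}q_j^n\int\varphi_i\dd\mu_j^\sigma$, and define $\mu_i^-$ likewise. Start from $c_h^0=I_hc_0$. At step $n$, put $A^n=\kappa\lambda(c_h^{n-1})$ and find $p_h^n\in V_h$, with zero mean and nodal values $p_i$, such that
\begin{equation}\label{dp}
\sum_{l\ne i}u_{il}=\mu_i^+-\mu_i^-,\qquad u_{il}=(p_l-p_i)\int A^n\nabla\varphi_i\cdot\nabla\varphi_l .
\end{equation}
This is the Galerkin method for the pressure, and we set $\bu_h^n=-A^n\nabla p_h^n$. Then find $c_h^n\in V_h$, with nodal values $c_i\in[0,1]$, such that
\begin{equation}\label{dc}
\Phi_i\frac{c_i-c_i^{n-1}}{\Delta t}+\sum_{l\ne i}\Big(u_{il}f(c_{il})+a_{il}\big(\Theta(c_i)-\Theta(c_l)\big)\Big)+\mu_i^-f(c_i)=0 .
\end{equation}
Here $c_{il}=c_i$ if $u_{il}\ge0$, and $c_{il}=c_l$ otherwise. We write $\bar c_h^n$ for the function equal to $c_i$ on the dual cell of $x_i$.

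\begin{lemma}\label{lem:cons}
Let $q\in\Qad$ and $h,\Delta t,\sigma\le1$. The scheme \eqref{dp}--\eqref{dc} has a unique solution, which depends continuously on $(q^n)$. Put $Z(z)=\int_0^z\sqrt D$ and
\[
\tc(t^n)=\bar c_h^n,\qquad \tc(t)=Z^{-1}\big(I_hZ(c_h^n)\big)\quad\text{for }t^{n-1}<t<t^n.
\]
Then $\tc$ is an $\eps$-solution for $q$ with $\eps=C(h+\Delta t+\sigma)^\theta$, and its time set contains every $t^n$. Moreover,
\begin{equation}\label{uh}
\sum_n\int_{t^{n-1}}^{t^n}\norm{\bu_h^n-\bU[\tc,q^n]}_1\le\eps .
\end{equation}
Here $C$ and $\theta$ depend only on the data and the mesh regularity.
\end{lemma}
\begin{proof}
\emph{Solvability.} Denote the left-hand side of \eqref{dc} by $H_i(c)$. It is nonincreasing in $c_l$ for $l\ne i$, and \eqref{dp} gives $H_i(0)\le0\le H_i(1)$. For small $\delta$, the map $c\mapsto c-\delta H(c)$ is order preserving and sends the unit cube to itself, so it has a fixed point. For uniqueness, subtract the equations for two solutions, multiply by the sign of their difference and sum over $i$. Continuity follows from uniqueness and compactness.

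\emph{Entropy inequality.} By \eqref{dp}, the convective and well terms in \eqref{dc} add up to
\[
\sum_{l:\,u_{il}<0}|u_{il}|\big(f(c_i)-f(c_l)\big)+\mu_i^+f(c_i).
\]
For convex $\eta$ we have $\eta'(y)(f(y)-f(z))\ge G_\eta(y)-G_\eta(z)$. Multiplying \eqref{dc} by $\eta'(c_i)$ and using \eqref{dp} again, we get
\begin{equation}\label{dent}
\Phi_i\frac{\eta(c_i)-\eta(c_i^{n-1})}{\Delta t}+\sum_{l\ne i}\Big(u_{il}G_\eta(c_{il})+a_{il}\big(\Theta_\eta(c_i)-\Theta_\eta(c_l)+d_{il}\big)\Big)+\mu_i^-G_\eta(c_i)\le0 .
\end{equation}
Here $d_{il}=\int_{c_l}^{c_i}(\eta'(c_i)-\eta')D\ge0$, and by the Cauchy--Schwarz inequality
\[
d_{il}+d_{li}\ge(\min\eta'')\big(Z(c_i)-Z(c_l)\big)^2 .
\]
For $\eta(z)=z^2/2$ one may add $\Phi_i(c_i-c_i^{n-1})^2/(2\Delta t)$ to the left of \eqref{dent}. Summation gives
\begin{equation}\label{den}
\sum_n\Big(\Delta t\norm{\nabla c_h^n}_2^2+\norm{c_h^n-c_h^{n-1}}_2^2\Big)\le C .
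\end{equation}
Let $o_h\le1$ be the elementwise oscillation of $c_h^n$, viewed as a function on $\Om\times(0,T)$. Then $\norm{o_h}_2\le Ch$, and $\tc$, $c_h^n$, $\bar c_h^n$ differ by at most $o_h$.

\emph{Velocity.} Fact (F2) holds for the Galerkin operator on $V_h$, uniformly in $h$, when $s$ is close enough to $2$ (cf.\ \cite[\S8.6]{bs}). Indeed, the Scott--Zhang projection makes $V_h$ a uniform retract of each $W^{1,s}$, and invertibility at $s=2$ extends to a uniform interval by \v{S}ne\u{\i}berg's theorem \cite[Theorem A.1]{abes}. Let $p$ be the exact pressure for $A^n$, $q^n$ and the singular wells. By \eqref{cont},
\[
\norm{\nabla(p-p_h^n)}_s\le C\inf_{v\in V_h}\norm{\nabla(p-v)}_s+C\sigma^{2/s-1}.
\]
In particular $\norm{\bu_h^n}_s\le C$. Take for $v$ the Scott--Zhang interpolant of the mollification of $p$ at scale $h$. This bounds the infimum by
\[
C\sup_{|y|\le h}\norm{\nabla p(\cdot+y)-\nabla p}_s\le Ch^\theta\big(1+\norm{\nabla c_h^{n-1}}_2\big),
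\]
where we applied (F2) to $p(\cdot+y)-p$ and argued as for \eqref{cont}. Finally, \eqref{cont} and \eqref{den} allow us to replace $c_h^{n-1}$ by $\tc$. This proves \eqref{uh}.

\emph{Consistency.} Multiply \eqref{dent} by $\Delta t\,\omega(x_i)$, where $\omega\ge0$ and $\norm{\omega}_{C^2}\le1$. Sum over $i$ and between two time levels, and split $u_{il}$ and $a_{il}$ into their element contributions.

On each element, replace $G_\eta(c_{il})$ by the mean of $G_\eta(\tc)$. The convective sum then equals $-\iint G_\eta(\tc)\bu_h\cdot\nabla\omega$ up to $C\iint|\bu_h|(o_h+h)\le Ch^\theta$. By \eqref{uh} we may replace $\bu_h$ by $\bU[\tc,q^n]$. The diffusive sum is
\[
\iint\kappa\nabla I_h\Theta_\eta(c_h)\cdot\nabla I_h\omega=-\iint\Theta_\eta(\tc)\div(\kappa\nabla\omega)+O(h).
\]
Bound $\omega$ from below by its minimum on each element. Since $|\nabla I_hZ(c_h)|^2=D(\tc)|\nabla\tc|^2$, the terms $d_{il}$ contribute at least $(\min\eta'')\iint\kappa D(\tc)|\nabla\tc|^2\omega-Ch$. The well term has the form in \eqref{eps}, up to $C(h+\sigma)$, with
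\[
\langle\nu_{x,t},g\rangle=\int\sum_i\varphi_i(x+y)g(c_i)\dd\varrho_j(y)\qquad(x\in\Gamma_j).
\]
As $\tc$ and $\nu$ are constant on each time step, $q^n$ may be replaced by $q$ without error. This proves \eqref{eps} between time levels.

Let $\Lambda$ consist of the time levels and of those steps on which $\norm{\nabla c_h^n}_2^2\le(h+\Delta t)^{-1/2}$. By \eqref{den}, its complement has measure at most $C(h+\Delta t)^{1/2}$. Moving $t_0$ or $t_1$ from the interior of such a step to its right endpoint changes each term of \eqref{eps} by at most $C(h+\Delta t)^{1/2}$.
\end{proof}

\section{Regularity near the wells}\label{sec:reg}

In this section $c$ is any weak solution. We write $\cC_\rho(x,t)=B_\rho(x)\times(\max\{t-\rho^2,0\},t)$. The first result is a growth lemma that needs no smallness of the rates.

\begin{lemma}\label{lem:growth}
Let $3\rho\le R$, and let $M_0\le c\le M_1$ in $\cC_{3\rho}(x,t)$, where $0\le M_0<M_1\le 1$. Let $v$ be one of the functions
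\[
\frac{c-M_0}{M_1-M_0},\qquad \frac{M_1-c}{M_1-M_0}.
\]
If $B_{3\rho}(x)$ meets $\Gamma^+$, allow only the second one, with $M_0=0$. Suppose that for some $\delta\in(0,1)$ either
\begin{itemize}
\item[(a)] $t\ge9\rho^2$, and $v\ge\delta$ on a subset of $B_{2\rho}(x)\times(t-9\rho^2,t-4\rho^2)$ of measure $\delta\rho^{d+2}$, or
\item[(b)] $t<9\rho^2$, and $v(\cdot,0)\ge\delta$ in $B_{3\rho}(x)$.
\end{itemize}
Then $v\ge\varsigma$ in $\cC_\rho(x,t)$, where $\varsigma>0$ depends only on $\delta$ and the data.
\end{lemma}
\begin{proof}
Rescale to $\rho=1$. By \eqref{morrey}, the rescaled velocity is bounded in $L^\infty(L^{7/4}(B_3))$. Let $g$ be convex and nonincreasing with $g(1)=0$. Apply \eqref{ent} to $\eta(c)=g(v)$, and add a constant to $G_\eta$ so that the resulting flux $G$ vanishes at $v=1$. Since $f'\ge0$, we have $0\le G\le C_0g(v)$. The term at the producers is therefore nonpositive. There is no term at the injectors, because there $v=1$ corresponds to $c=0$. Thus
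\begin{equation}\label{sub}
\phi\,\partial_tg(v)+\div\big(G\bu-\kappa D\nabla g(v)\big)+\kappa Dg''(v)|\nabla v|^2\le0 .
\end{equation}

For large $L$, let $b=(\exp L-1)^{-1}$ and
\[
w=g_L(v)=\frac1L\log\frac{1+b}{v+b}\in[0,1].
\]
Then $g_L''=L(g_L')^2$, and $w\le L^{-1}\log(1/\delta)$ where $v\ge\delta$. Testing \eqref{sub} with the square of a spatial cut-off gives $\iint_{B_2}|\nabla w|^2\le C_0/L$, over the whole time interval of $\cC_3$.

Fix a smooth $\omega\ge0$ supported in $B_2$ with $\int\phi\omega=1$, and put $\bar w=\int\phi w\omega$. Then $\norm{w-\bar w}_{L^6(B_2)}\le C_0\norm{\nabla w}_{L^2(B_2)}$, and \eqref{sub} gives
\[
\bar w'\le C_0\big(\bar w+\norm{\nabla w}_{L^2(B_2)}\big).
\]
In case (a), integrate $\bar w\le w+|w-\bar w|$ over the given set. This yields a time earlier than $t-4$ at which $\bar w\le C_\delta L^{-1/2}$. In case (b) this bound holds initially. By Gronwall's lemma it persists. Hence $\norm{w}_{L^2(H^1(B_2))}^2\le C_\delta/L$, over $(t-4,t)$ in case (a) and over $(0,t)$ in case (b).

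Let $w_n=(w-\frac12+2^{-n-2})_+$. Choose cut-offs $\zeta_n$ in that cylinder, equal to one on $\cC_1$ and with $\zeta_n=1$ on $\supp\zeta_{n+1}$. In case (b) they are independent of time, and $w_n(\cdot,0)=0$ for large $L$. Put
\[
E_n=\sup_t\norm{\zeta_nw_n}_2^2+\iint|\nabla(\zeta_nw_n)|^2,\qquad W_n=\mathbf{1}_{\{\zeta_n=1\}}w_{n+1}.
\]
Inequality \eqref{sub} for $g(v)=w_n^2$ and the bound on $\bu$ give
\[
E_0\le C_\delta/L,\qquad E_{n+1}\le C_0^{n+1}\norm{W_n}_{L^2(L^{14/3})}^2\le C_0^{n+1}\norm{W_n}_{L^2(L^2)}^{2/7}\norm{W_n}_{L^2(L^6)}^{12/7}.
\]
By the Sobolev inequality, $\norm{W_n}^2_{L^2(L^6)}\le C_0E_n$ and $\iint W_n^2\le C_0^{n+1}\iint(\zeta_nw_n)^{10/3}\le C_0^{n+1}E_n^{5/3}$. So $E_{n+1}\le C_0^{n+1}E_n^{23/21}$, and $E_n\to0$ if $L$ is large. Thus $w\le\frac12$ on $\cC_1$. Since $g_L(0)=1$, this is a positive lower bound for $v$.
\end{proof}

Now let $q\in Q_\tau$. For $j\in\cI$, let $\cF_j$ be the closure of the union of the intervals $[t-\tau/2,t]\cap[0,T]$ over all $t\in[0,T]$ with $q_j(t)>q_\flat$. It is a union of at most $2T/\tau+2$ closed intervals, and
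\begin{equation}\label{flush}
q_j\le q_\flat\ \text{ on }[0,T]\setminus\cF_j,\qquad q_j\ge\tau\ \text{ a.e.\ on }(t-\tau/2,t)\ \text{ for each }t\in\cF_j .
\end{equation}

\begin{lemma}\label{lem:reg}
Let $q\in Q_\tau$. The following bounds are uniform in $q$ and in the weak solution $c$.
\begin{itemize}
\item[(i)] $|\bu|+|\nabla c|\le C_0/r$.
\item[(ii)] $c+r|\nabla c|\le\varpi(\rho)$ on $\cN_j(\rho)\times\cF_j$ for $j\in\cI$, where $\varpi(\rho)\to0$ as $\rho\to0$. The function $\varpi$ depends on $\tau$.
\item[(iii)] There is $\gamma\in(0,1)$, depending on $\tau$, with the following property. At any fixed positive distance from $\Gamma^+$, $c$ is continuous, $|\nabla c|\le Cr^{\gamma-1}$, and $\partial_tc,\nabla^2c$ are bounded in $L^{1+\gamma/2}$ of space-time. If $f'(0)>0$, the same holds on $\cN_j(R)\times\cF_j$, and $c=0$ on $\Gamma_j\times\cF_j$.
\item[(iv)] Let $\beta>0$. If $q_\flat$ is smaller than a number depending only on $\beta$ and the data, then $|\nabla c|\le\beta/r+C$ on $\Om\times[0,T]$.
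\end{itemize}
\end{lemma}
\begin{proof}
\emph{Away from the injectors.} If $B_{3\rho}(x)$ misses $\Gamma^+$, Lemma \ref{lem:growth} gives
\[
\osc_{\cC_\rho}c\le\max\Big\{(1-\varsigma)\osc_{\cC_{3\rho}}c,\ C_0\rho\Big\}.
\]
Indeed, when $t\ge9\rho^2$ one of the two choices of $v$ satisfies (a). When $t<9\rho^2$, one of them satisfies (b) unless the oscillation is $O(\rho)$, because $c_0$ is Lipschitz. Iterating,
\begin{equation}\label{hol}
\osc_{\cC_\rho(x,t)}c\le C_0(\rho/\varrho)^\gamma\qquad\text{if }\rho\le\varrho\le R\text{ and }B_\varrho(x)\cap\Gamma^+=\emptyset .
\end{equation}

Let $r=r(x)>0$ and rescale $\cC_{r/2}(x,t)$ to unit size. By \eqref{hol}, the coefficient of the pressure equation is uniformly H\"older continuous. Schauder's estimate and \eqref{morrey} give $|\bu|\le C_0/r$. The rescaled saturation thus solves a linear parabolic equation in divergence form, with H\"older leading coefficient and bounded drift. Its gradient is H\"older continuous, up to $t=0$, and the equation can then be expanded and estimated in $W^{2,1}_2$ (see \cite{lsu,lieb}). Applying these estimates to $c$ minus a constant,
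\begin{equation}\label{loc}
r|\nabla c(x,t)|+\Big(r^{2-d}\iint_{\cC_{r/8}(x,t)}|\partial_tc|^2+|\nabla^2c|^2\Big)^{1/2}\le C_0\Big(\osc_{\cC_{r/2}(x,t)}c+r\Big).
\end{equation}
This proves (i). The H\"older bounds for the rescaled $c$ and $\nabla c$ depend only on the data.

\emph{At a flowing injector.} Let $x\in\Gamma_j$, $t\in\cF_j$, $3\rho\le R$, $9\rho^2\le\tau/2$ and $M=\sup_{\cC_{3\rho}(x,t)}c>0$. Put $v=1-c/M$. If $t\ge9\rho^2$, rescale to $\rho=1$ and test the oil balance with a fixed bump $\psi\ge0$, supported in $B_2\times(t-9,t-4)$ and equal to one on $B_1\times(t-8,t-5)$. This gives
\[
f(M)\iint\psi\dd\mu^+\mathrm{d}t=\iint\phi(c-M)\partial_t\psi+\big(\Theta(c)-\Theta(M)\big)\div(\kappa\nabla\psi)+\big(f(c)-f(M)\big)\bu\cdot\nabla\psi .
\]
By \eqref{flush} and Assumption \ref{as2}, the left side is at least $\tau f(M)/C_0$. The right side is at most $C_0M\norm{v}_{L^{7/3}(\supp\psi)}$. Thus (a) holds, with $\delta$ determined by a lower bound for $\tau f(M)/M$. If $t<9\rho^2$, then $c_0$ vanishes on $\Gamma_j$ by \eqref{flush}, and (b) holds unless $M\le C_0\rho$. In both cases
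\[
\sup_{\cC_\rho(x,t)}c\le\max\{(1-\varsigma)M,\ C_0\rho\},
\]
where $\varsigma$ is bounded below as long as $f(M)/M$ is. Hence the supremum tends to zero uniformly as $\rho\to0$, and \eqref{loc} gives (ii). If $f'(0)>0$, then $f(M)/M$ is bounded below on $(0,1]$. In that case the supremum is $O(\rho^\gamma)$, after decreasing $\gamma$.

In the regions described in (iii), the right side of \eqref{loc} is now $O(r^\gamma)$. Since $r^{(\gamma-2)(1+\gamma/2)}$ is integrable, (iii) follows by covering. The derivatives have no singular part on $\Gamma$, because $\int(1+|\nabla c|)|\nabla\chi^\delta|\to0$ for the cut-offs of Lemma \ref{lem:ent}.

\emph{At a slow injector.} It suffices for (iv) to show that $r|\nabla c|\le\beta$ for $r$ below a bound depending on $\tau$. Suppose this fails for thresholds $q_\flat^n\to0$ and parameters $\tau_n$. For each $n$ there are then solutions $c_n$ and points $(x_n,t_n)$ with $r_n|\nabla c_n(x_n,t_n)|>\beta$, where $r_n=r(x_n)$ is as small as we wish. By (ii) and (iii), $x_n$ is near an injector $\Gamma_j$ and $t_n\notin\cF_j$. Let $s_n$ be the last time before $t_n$ in $\cF_j\cup\{0\}$. By (ii), or by the continuity of $c_0$, we may take $r_n\le n^{-2}$ so small that $\osc_{B_{nr_n}(x_n)}c_n(\cdot,s_n)\le1/n$.

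Consider $v_n(y,s)=c_n(x_n+r_ny,t_n+r_n^2s)$ for $s_n'\le s\le0$, where $s_n'=(s_n-t_n)/r_n^2$. Pass to a subsequence along which $s_n'\to s_\infty\in[-\infty,0]$, $x_n\to x_\infty$, and the rescaled wells converge locally to a closed set. This set is null by \eqref{vol}, and it misses $B_1(0)$. Off it, $v_n$ and $\nabla v_n$ are locally equicontinuous.

By \eqref{flush} and \eqref{morrey}, the rescaled velocities tend to zero in $L^\infty(L^1_{\rm loc})$. By \eqref{ent} with $\eta(z)=z^2/2$, $\nabla v_n$ is bounded in $L^2_{\rm loc}$. If $s_\infty<0$, a limit $v$ is therefore a bounded weak solution of
\[
\phi(x_\infty)\partial_sv=\kappa(x_\infty)\div(D(v)\nabla v)\qquad\text{in }\mathbb{R}^d\times(s_\infty,0).
\]
It is either ancient or has a constant initial value. The De Giorgi--Nash estimate on large cylinders shows that $v$ is constant. If $s_\infty=0$, then $v_n(\cdot,0)$ approaches a constant near the origin by equicontinuity. In both cases $\nabla v_n(0,0)\to0$, which is a contradiction.
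\end{proof}

\section{Stability of the state equations}\label{sec:stab}

Let $q\in Q_\tau$. Let $c$ be a weak solution and $\tc$ an $\eps$-solution for $q$, with $\eps\le1$. We write
\[
e=\tc-c,\qquad \pi=\tilde p-p,\qquad \bv=\tilde\bu-\bu,\qquad A=\kappa\lambda(c),\qquad \tilde A=\kappa\lambda(\tc).
\]
We first enlarge the class of test functions.

\begin{lemma}\label{lem:test}
Let $t_0<t_1$ belong to $\Lambda$, and let $b>0$. Let $\psi$ be continuous near $\Gamma^-$, and suppose that on $\Om\times(t_0,t_1)$
\[
\norm{\partial_t\psi}_{1+b}+\norm{\nabla^2\psi}_1+\norm{\psi}_{L^{2+b}(W^{1,2+b})}+\sup_t\norm{\psi}_{W^{1,1}}\le C .
\]
Then, for some $\theta>0$ depending on $b$,
\[
\Big|\Big[\int\phi\,\tc\psi\Big]_{t_0}^{t_1}-\iint\phi\,\tc\,\partial_t\psi+\iint\big(\kappa\nabla\Theta(\tc)-f(\tc)\tilde\bu\big)\cdot\nabla\psi+\iint\langle\nu,f\rangle\psi\dd\mu^-\mathrm{d}t\Big|\le C\eps^\theta .
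\]
\end{lemma}
\begin{proof}
Let $\mathcal{R}_t(\omega)$ be the expression between the bars for a time-independent function $\omega$ and the interval $(t_0,t)$. It is at most $C\eps\norm{\omega}_{C^2}$ for $t\in\Lambda$, and at most $C\norm{\omega}_{C^2}$ for all $t$. The expression for $\psi_\delta$ equals
\[
\mathcal{R}_{t_1}(\psi_\delta(t_1))-\int_{t_0}^{t_1}\mathcal{R}_t(\partial_t\psi_\delta)\dd t=O\big(\delta^{-d-2}\eps^{b/(1+b)}\big).
\]
The expression for $\psi-\psi_\delta$ is $O(\delta^\theta)$, as we check term by term. The endpoint terms are $O(\delta)$. In the term with $\partial_t$, move the mollifier onto $\phi\tc$, which is bounded in $L^\infty\cap L^2(H^1)$. By interpolation between $L^1$ and $L^{2+b}$, the norm of $\psi-\psi_\delta$ in $L^{2+b/2}(W^{1,2+b/2})$ is $O(\delta^\theta)$. This controls the last two terms, since the flux is bounded in $L^s$ and $\mu_j\in W^{-1,s}$ for all $s<2$. Now take $\delta$ to be a small power of $\eps$.
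\end{proof}

The next lemma is a version of the improved duality estimate of \cite{cdf}. Put $\cL=\phi^{-1}\div(\kappa\nabla\,\cdot\,)$.

\begin{lemma}\label{lem:dual}
There is $m\in(2,8/3]$, depending only on the data, with the following property. Let $I=(t_0,t_1)\subset(0,T)$, let $a$ be measurable with $\min D\le a\le\max D$, and let $g$ be bounded. Then the problem $\partial_t\psi+a\cL\psi=-g$, $\psi(t_1)=0$ has a solution such that, for $\ell=m$ and $\ell=m'$,
\[
\norm{\partial_t\psi}_\ell+\norm{\psi}_{L^\ell(I;W^{2,\ell})}+|I|^{-1/2}\norm{\psi}_{L^\ell(I;W^{1,\ell})}\le C_0\norm{g}_\ell .
\]
\end{lemma}
\begin{proof}
Let $Sg$ be the solution for $a\equiv D^*=\max D$. Squaring the equation shows that $D^*\cL S$ has norm at most one on $L^2(\phi\dd x\dd t)$. By maximal regularity \cite{lsu}, it is bounded on $L^3$ and on $L^{3/2}$. By the Riesz--Thorin theorem, its norms on $L^m$ and $L^{m'}$ are at most $1+o(1)$ as $m\to2$. Since $\norm{1-a/D^*}_\infty\le1-\min D/D^*$, the equation $\hat g=g+(a-D^*)\cL S\hat g$ is solved in both spaces by a Neumann series. Take $\psi=S\hat g$. The last bound follows by interpolation from $\norm{\psi}_\ell\le|I|\norm{\partial_t\psi}_\ell$.
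\end{proof}

The exponent $m$ is now fixed. Although neither pressure has finite energy, their difference is controlled by $e$ in $L^m$. Near a slow well the constant is small.

\begin{lemma}\label{lem:pi}
Let $q_\flat$ be smaller than a number depending only on the data. Then, at almost every time,
\begin{equation}\label{pi}
\norm{\pi}_m\le C\norm{e}_m,\qquad \norm{\pi}_{L^m(\cN_j(\rho))}\le\big(C_0q_j+o(1)\big)\norm{e}_m ,
\end{equation}
where $o(1)\to0$ as $\rho\to0$, uniformly for fixed $\tau$. Let $S$ be a compact set disjoint from $\Gamma$, and let $\chi$ be smooth with $\supp\nabla\chi\subset S$. Then, for $s<2$ close to $2$,
\begin{equation}\label{v}
\norm{\bv}_{L^2(S)}\le C\norm{e}_m,\qquad \norm{\chi\bv}_s\le C\big(\norm{\chi e}_{H^1}+\norm{e}_m\big).
\end{equation}
\end{lemma}
\begin{proof}
Write $\Delta z=A^{-1}\div(A\nabla z)-\nabla\log A\cdot\nabla z$. By Lemma \ref{lem:reg}(iv), $|\nabla\log A|\le C_0\beta/r+C$. We fix $\beta$, depending only on the data, so small that the Calder\'on--Zygmund estimate and (F3) give
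\begin{equation}\label{w2}
\norm{z}_{W^{2,m'}}\le C_0\norm{\div(A\nabla z)}_{m'}+C\norm{z}_{H^1}.
\end{equation}
The bound on $\nabla\log A$ survives mollification, since $(1/r)_\delta\le C_0/r$. By approximation, \eqref{w2} thus holds for every $z\in H^1$ for which its right side is finite.

Let $\norm{g}_{m'}=1$, and let $z$ be the zero-mean solution of $-\div(A\nabla z)=g-\bar g$, where $\bar g$ is the mean of $g$. Then
\[
|\bar g|+\norm{z}_{H^1}\le C_0\norm{g}_{6/5}\le C_0|\supp g|^{1/6}.
\]
Subtracting the two pressure equations,
\[
\int\pi g=-\int(\tilde A-A)\nabla\tilde p\cdot\nabla z\le C_0\norm{e}_m\big\||\nabla\tilde p||\nabla z|\big\|_{m'} .
\]
Together with (F3), \eqref{morrey} and \eqref{w2}, this gives the first bound in \eqref{pi}.

For the second, let $g$ be supported in $\cN_j(\rho)$. Then $\norm{z}_{W^{2,m'}}\le C_0+o(1)$. Fix $\rho_1\le R$ and a cut-off $\zeta$ supported in $\cN_j(\rho_1)$ and equal to one on $\cN_j(\rho_1/2)$. By \eqref{w2}, $\norm{(1-\zeta)z}_{W^{2,m'}}=o(1)$ as $\rho\to0$. Using (F3) and \eqref{morrey} inside and outside $\cN_j(\rho_1)$, we find
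\[
\big\||\nabla\tilde p||\nabla z|\big\|_{m'}\le C_0(q_j+\rho_1^\alpha)+o(1).
\]
Since $\rho_1$ is arbitrary, \eqref{pi} follows.

Finally, $-\div(\tilde A\nabla\pi)=\div((\tilde A-A)\nabla p)$ and $|(\tilde A-A)\nabla p|\le C_0|e|/r$. Caccioppoli's inequality and \eqref{pi} give $\norm{\nabla\pi}_{L^2(S)}\le C\norm{e}_m$. In the equation for $\chi\pi$, the terms containing $\nabla\chi$ are therefore bounded in $H^{-1}$ by $C\norm{e}_m$. By (F2), $\norm{\nabla(\chi\pi)}_s\le C\norm{\chi e/r}_s+C\norm{e}_m$. As $|\bv|\le C_0(|\nabla\pi|+|e|/r)$, (F3) gives \eqref{v}.
\end{proof}

We come to the central estimate.

\begin{lemma}\label{lem:short}
There is $q_\flat>0$, depending only on the data, such that for every $\tau>0$ there are $T_0,C,\theta>0$ with the following property. Let $I=(t_0,t_1)$ have endpoints in $\Lambda$ and length at most $T_0$. Suppose that, for each $j\in\cI$, either $I\subset\cF_j$ or $I\cap\cF_j=\emptyset$. Then
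\[
Y:=\norm{e}_{L^m(\Om\times I)}\le CE^\theta,\qquad\text{where }E=\norm{e(t_0)}_2+\eps .
\]
\end{lemma}
\begin{proof}
Both $Y$ and $E$ are bounded in terms of the data. Call an injector $j$ \emph{critical} if $I\cap\cF_j=\emptyset$ or $f'(0)=0$. Let $\cN(\rho)$ be the union of the sets $\cN_j(\rho)$ over the critical injectors. For $\rho\le R/4$ to be chosen, take smooth cut-offs with
\[
\chi=0\text{ on }\cN(\rho/2),\quad \chi=1\text{ off }\cN(\rho),\qquad \zeta=1\text{ on }\cN(\rho),\quad \supp\zeta\subset\cN(2\rho).
\]
Constants $C$ may depend on $\rho$, but constants $C_0$ do not. Neither depends on $I$.

\emph{Step 1: relative energy away from the critical injectors.} Let $\omega=\chi^2$. On $\supp\chi\times I$ the conclusions of Lemma \ref{lem:reg}(iii) hold, and $\omega c=0$ on $\Gamma^+$. For $t\in\Lambda\cap\bar I$, we combine four relations on $(t_0,t)$:
\begin{itemize}
\item inequality \eqref{eps} with $\eta(z)=z^2/2$;
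\item Lemma \ref{lem:test} with $\psi=-c\omega$;
\item the pointwise equation $\phi\,\partial_tc-\div(\kappa\nabla\Theta(c))+\bu\cdot\nabla f(c)=0$, multiplied by $-e\omega$;
\item the identity $\int\tilde\bu\cdot\nabla(F(c)\omega)=\int F(c)\omega\dd\mu^-$, where $F(z)=\int_0^zf$.
\end{itemize}
With $H(z,c)=\int_c^z(y-c)f'(y)\dd y$, the result is
\begin{equation}\label{rel}
\begin{split}
\Big[\frac12\int\phi e^2\omega\Big]_{t_0}^t&+\iint\kappa\nabla\big(\Theta(\tc)-\Theta(c)\big)\cdot\nabla(e\omega)+\iint\langle\nu,H(\cdot,c)\rangle\omega\dd\mu^-\mathrm{d}t\\
&\le\iint H(\tc,c)\,\tilde\bu\cdot\nabla\omega-\iint\omega\big(f(\tc)-f(c)\big)\bv\cdot\nabla c\\
&\quad-\iint\omega\big(f(\tc)-f(c)-f'(c)e\big)\bu\cdot\nabla c+C\eps^\theta .
\end{split}
\end{equation}
Since $0\le H(z,c)\le C_0(z-c)^2$, the well term can be dropped.

Put $W=\chi e$. We have
\[
\nabla\big(\Theta(\tc)-\Theta(c)\big)=D(\tc)\nabla e+\big(D(\tc)-D(c)\big)\nabla c,\qquad \nabla e\cdot\nabla(e\omega)=|\nabla W|^2-e^2|\nabla\chi|^2 .
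\]
By \eqref{v} and Lemma \ref{lem:reg}(i), all terms supported in $\supp\nabla\chi$ are at most $C\norm{e}_m^2$ at each time. The remaining error terms are bounded by
\[
C\int r^{\gamma-1}|W|\Big(|\nabla W|+|\chi\bv|+\frac{|W|}r\Big)\le C\norm{r^{\gamma-1}W}_{s'}\big(\norm{W}_{H^1}+\norm{e}_m\big),
\]
by \eqref{v} and (F3). Choose $s<2$ so close to $2$ that $(1-\gamma)/s+\gamma/4\le1/s'$. Then, for any $\delta>0$,
\[
\norm{r^{\gamma-1}W}_{s'}\le C\norm{W/r}_s^{1-\gamma}\norm{W}_4^\gamma\le\delta\norm{W}_{H^1}+C_\delta\norm{W}_2 .
\]
After absorbing the gradient terms we obtain
\[
\sup_{\Lambda\cap I}\norm{W}_2^2+\int_I\norm{W}_{H^1}^2\le CE^\theta+C\int_I\norm{e}_m^2 .
\]
We apply the parabolic Sobolev inequality on $\Lambda\cap I$, and use $|W|\le1$ on the remaining times. This gives
\begin{equation}\label{step1}
\norm{\chi e}_{L^{10/3}(\Om\times I)}\le CE^\theta+C|I|^{1/2-1/m}Y .
\end{equation}

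\emph{Step 2: duality at the critical injectors.} Write $\Theta(\tc)-\Theta(c)=ae$ with $\min D\le a\le\max D$. Let $\psi$ be given by Lemma \ref{lem:dual} for $g=|e|^{m-2}e$, and put $\xi=\zeta\psi$. We have $\norm{g}_{m'}=Y^{m-1}$. If $T_0$ is small in terms of $\rho$, then
\[
\norm{\xi}_{L^{m'}(I;W^{2,m'})}\le C_0Y^{m-1},\qquad \norm{\cL\xi-\zeta\cL\psi}_{m'}\le C|I|^{1/2}Y^{m-1}.
\]
Since $|g|\le1$, the case $\ell=m$ of Lemma \ref{lem:dual} shows that $\xi$ is admissible in Lemma \ref{lem:test}. It vanishes near $\Gamma^-$. Apply that lemma to $\tc$ and to $c$, and subtract:
\begin{equation}\label{step2}
\iint\phi\,\zeta|e|^m\le CE^\theta+C|I|^{1/2}Y^m+\iint\big(f(\tc)\tilde\bu-f(c)\bu\big)\cdot\nabla\xi .
\end{equation}
Since $\bv=-(\tilde A-A)\nabla\tilde p-A\nabla\pi$, the last integral equals
\[
\iint\big(f(\tc)-f(c)\big)\tilde\bu\cdot\nabla\xi-\iint f(c)(\tilde A-A)\nabla\tilde p\cdot\nabla\xi+\iint\pi\div\big(f(c)A\nabla\xi\big).
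\]
In the first two terms we use (F3) with $\ell=m'$ and the local bound in \eqref{morrey}. In the third we use \eqref{pi} and $\norm{\nabla\xi/r}_{m'}\le C_0\norm{\xi}_{W^{2,m'}}$. Let $O_j=\cN_j(2\rho)\times I$, and let $o(1)$ refer to $\rho\to0$. The contribution of the critical injector $j$ is then at most
\begin{equation}\label{Xj}
X_j=C_0\Big(\sup_Iq_j+o(1)\Big)\Big(\norm{f(\tc)-f(c)}_{L^m(O_j)}+Y\sup_{O_j}\big(f(c)+r|\nabla c|\big)\Big)Y^{m-1}.
\end{equation}
If $I\cap\cF_j=\emptyset$, then \eqref{flush} and Lemma \ref{lem:reg}(i) give
\begin{equation}\label{slow}
X_j\le C_0\big(q_\flat+o(1)\big)Y^m .
\end{equation}

\emph{Step 3: the case $I\subset\cF_j$ and $f'(0)=0$.} Here the smallness comes from $f'$. Let $0<k<1/3$; from now on $C$ may depend on $k$. By Lemma \ref{lem:reg}(ii), $c+r|\nabla c|\le k$ on $\cN_j(4\rho)\times\bar I$ if $\rho$ is small. Since $f'\le C_0k$ on $[0,3k]$, \eqref{Xj} gives
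\[
X_j\le C_0kY^m+C_0|O_j^*|^{1/m}Y^{m-1},\qquad O_j^*=O_j\cap\{\tc>3k\}.
\]
To bound $|O_j^*|$, use \eqref{eps} with an entropy $\eta$ that vanishes exactly on $[0,2k]$. Take a weight equal to one on $\cN_j(2\rho)$ and supported in $\cN_j(4\rho)$, and let $S$ be the support of its gradient. On $S$ we have $\chi=1$, and $\tc>2k$ implies $|e|>k$. Therefore, for $t\in\Lambda\cap I$,
\begin{align*}
\int_{\cN_j(2\rho)}\eta(\tc(t))&\le CE+C\iint_{S\times I}\mathbf{1}_{\{|e|>k\}}(1+|\bv|)\\
&\le CE+C\iint_{S\times I}\big(|e|^{10/3}+|e|^{5/3}|\bv|\big)\le C\big(E^\theta+Y^{8/3}\big),
\end{align*}
by \eqref{step1} and \eqref{v}. Since $m\le8/3$, integration in time gives $|O_j^*|\le CE^\theta+C|I|Y^m$. Hence
\begin{equation}\label{flat}
X_j\le\big(C_0k+C|I|^{1/m}\big)Y^m+CE^\theta .
\end{equation}

\emph{Step 4: choice of the parameters.} We have $Y^m\le\iint\zeta|e|^m+\iint|\chi e|^m$. Combining \eqref{step1}, \eqref{step2}, \eqref{slow} and \eqref{flat},
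\[
Y^m\le\Big(C_0\big(q_\flat+k+o(1)\big)+C|I|^\theta\Big)Y^m+CE^\theta .
\]
First fix $q_\flat$ and $k$, depending only on the data, so that Lemma \ref{lem:pi} applies and $C_0(q_\flat+k)\le1/4$. Given $\tau$, fix $\rho$ and then $T_0$ so that the whole bracket is at most $1/2$. The claim follows.
\end{proof}

From now on, $q_\flat$ is the threshold of Lemma \ref{lem:short}.

\begin{theorem}\label{thm:stab}
For every $\tau>0$ there are $C,\theta>0$ with the following property. If $q\in Q_\tau$, $c$ is a weak solution for $q$, and $\tc$ is an $\eps$-solution for $q$ with time set $\Lambda$, then
\[
\norm{\tc-c}_{L^2(\Om\times(0,T))}+\sup_{t\in\Lambda}\norm{\tc(t)-c(t)}_2\le C\eps^\theta .
\]
\end{theorem}
\begin{proof}
We may assume that $\eps$ is small. We first show that, if $\eps\le\vartheta\le1$,
\begin{equation}\label{point}
\norm{e}_{L^2(\Om\times(0,t_*))}\le\vartheta\quad\Longrightarrow\quad\norm{e(t)}_2\le C\vartheta^{1/6}\quad\text{for }t\in\Lambda,\ t\le t_*+2\eps .
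\end{equation}
There is $t'\in\Lambda\cap[t-5\vartheta,t]$ with $\norm{e(t')}_2\le\vartheta^{1/2}$. Indeed, take $t'=0$ if $t\le5\vartheta$, and otherwise average over $\Lambda\cap[t-5\vartheta,t-2\vartheta]$. By \eqref{eps}, $\int\phi\,\tc(t)^2\le\int\phi\,\tc(t')^2+2\eps$. Hence
\[
\int\phi\big(\tc(t)-\tc(t')\big)^2\le2\eps-2\int\phi\big(\tc(t)-\tc(t')\big)\tc(t').
\]
In the last integral replace the factor $\tc(t')$ by $c(t')_\delta$. By Lemma \ref{lem:reg}(i), this costs at most $C(\vartheta^{1/2}+\delta)$. The oil balance bounds the resulting integral by $C\delta^{-2}\vartheta$. With $\delta=\vartheta^{1/3}$ we get $\norm{\tc(t)-\tc(t')}_2\le C\vartheta^{1/6}$. The same argument applies to $c$, and \eqref{point} follows.

Choose a partition $0=s_0<\dots<s_M=T$ of mesh at most $T_0$ that contains the endpoints of the intervals of every $\cF_j$. The number $M$ can be bounded in terms of $\tau$ and the data. We prove by induction that $\norm{e}_{L^2(\Om\times(0,s_i))}\le C\eps^\theta$. The step is trivial if $s_{i+1}-s_i\le4\eps$. Otherwise choose
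\[
t_0\in\Lambda\cap[s_i,s_i+2\eps],\qquad t_1\in\Lambda\cap[s_{i+1}-2\eps,s_{i+1}].
\]
Then \eqref{point} bounds $e(t_0)$, and Lemma \ref{lem:short} bounds $e$ on $(t_0,t_1)$. The two remaining intervals contribute $O(\eps^{1/2})$. After $M$ steps we have the space-time estimate. A last use of \eqref{point} completes the proof.
\end{proof}

\section{Well-posedness and error estimates}\label{sec:error}

We now state the main results. They hold under Assumptions \ref{as1} and \ref{as2}, with no restriction on $T$, on $\hat q$ or on the mobility ratio. The sets $Q_\tau$ are those of Definition \ref{def:grad}, with a threshold $q_\flat>0$ that depends only on the data.

\begin{theorem}\label{thm:wp}
System \eqref{sys} has a weak solution for every $q\in\Qad$. If $q\in Q_\tau$ for some $\tau>0$, the weak solution $c$ is unique. This applies in particular if $q$ is continuous and $q(0)=0$. For $q\in Q_\tau$, every weak solution $\tc$ for any control $\tilde q\in\Qad$ satisfies
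\[
\max_{0\le t\le T}\norm{c(t)-\tc(t)}_2\le C\norm{q-\tilde q}_{L^1(0,T)}^\theta ,
\]
where $C,\theta>0$ depend only on $\tau$ and the data. The controls with a unique weak solution form a dense $G_\delta$ subset of $\Qad$ in the $L^2$ topology.
\end{theorem}
\begin{proof}
Existence follows from Lemmas \ref{lem:cons} and \ref{lem:comp}, applied on Kuhn triangulations. By Lemma \ref{lem:ent} and linearity in the rates, $\tc$ is an $\eps$-solution for $q$, with $\Lambda=[0,T]$, for every $\eps>C_0\norm{q-\tilde q}_{L^1}$. Theorem \ref{thm:stab} gives the estimate, and the case $\tilde q=q$ is uniqueness.

By Lemma \ref{lem:comp}, the diameter of the solution set in $L^2(\Om\times(0,T))$ is an upper semicontinuous function of $q$. Its zero set is thus a $G_\delta$. It contains the continuous controls that vanish at $t=0$, and these are dense by one-sided mollification.
\end{proof}

\begin{theorem}\label{thm:err}
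Let $q\in Q_\tau$, and let $c$ be the weak solution of \eqref{sys} with singular wells. Let $\bar\bu^n$ be the mean of its velocity over $(t^{n-1},t^n)$. On the meshes of Section \ref{sec:fve}, for all $h,\Delta t\in(0,1]$ and $\sigma\in[0,1]$, the solution of \eqref{dp}--\eqref{dc} satisfies
\[
\max_{0\le n\le N}\norm{c(t^n)-\bar c_h^n}_2+\sum_{n=1}^N\Delta t\,\norm{\bar\bu^n-\bu_h^n}_1\le C(h+\Delta t+\sigma)^\theta .
\]
Here $C,\theta>0$ depend only on $\tau$, the data and the mesh regularity.

Suppose further that the $\varrho_j$ have bounded densities. Let $c^\sigma\in L^2(H^1)$, with values in $[0,1]$, be a weak solution of the regularised problem: each $\mu_j$ is replaced by $\mu_j^\sigma$, and the oil balance holds on $\Om$ with right-hand side $-f(c^\sigma)\mu^{-,\sigma}$. Then $\max_t\norm{c(t)-c^\sigma(t)}_2\le C\sigma^\theta$.
\end{theorem}
\begin{proof}
The bound for $\bar c_h^n$ follows from Lemma \ref{lem:cons} and Theorem \ref{thm:stab}. On each step, $\bar\bu^n-\bU[\tc,q^n]$ is the time mean of $\bU[c,q]-\bU[\tc,q]$. The velocity bound thus follows from \eqref{cont} and \eqref{uh}.

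The velocity $\bu^\sigma$ of the regularised problem belongs to $L^\infty(L^2)$. The chain rule therefore gives \eqref{ent} for $c^\sigma$, with right-hand side
\[
-(\eta'f-G_\eta)(c^\sigma)\,\mu^{+,\sigma}-G_\eta(c^\sigma)\,\mu^{-,\sigma}.
\]
The first term is nonpositive for convex $\eta$. In the second, let $\nu_{x,t}$ be the law of $c^\sigma(x+y,t)$ when $y$ has law $\varrho_j$. By (F2) and \eqref{cont}, $\norm{\bu^\sigma-\bU[c^\sigma,q]}_s\le C\sigma^{2/s-1}$. So $c^\sigma$ is a $C\sigma^\theta$-solution with $\Lambda=[0,T]$, and Theorem \ref{thm:stab} applies.
\end{proof}

\paragraph{The optimal control problem.}
Let $Q\subset Q_\tau$ be nonempty and weakly closed in $L^2(0,T)$. There are three natural examples.
\begin{itemize}
\item Ramp constraints: $Q=\{q\in\Qad:\ q(0)=0,\ |q'|\le L\}$, for any $\hat q$ and $L$.
\item Box constraints with a slow first stage: for each injector, $q_j\ge\tau$ on $[0,T]$ and $q_j\le q_\flat$ on $[0,\tau]$. If $c_0$ vanishes on $\Gamma_j$, the second condition is not needed.
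\item The whole of $\Qad$ when $\hat q$ is small. Indeed, a threshold that is valid for $\hat q=1$ remains valid for smaller $\hat q$.
\end{itemize}
Let $\cJ_h$ be the cost \eqref{cost} with $c(T)$ replaced by $\bar c_h^N$.

\begin{theorem}\label{thm:oc}
Both $\cJ$ and $\cJ_h$ attain their minima on $Q$. Every minimiser $q_h$ of $\cJ_h$ satisfies
\[
\Big|\min_Q\cJ_h-\min_Q\cJ\Big|+\Big(\cJ(q_h)-\min_Q\cJ\Big)\le C(h+\Delta t+\sigma)^\theta .
\]
The $L^2$ distance from $q_h$ to the set $Q^*$ of minimisers of $\cJ$ tends to zero as $h+\Delta t+\sigma\to0$. If, in addition, $\cJ-\min_Q\cJ$ is bounded below near $Q^*$ by a positive multiple of $\dist(\cdot,Q^*)^2$, then this distance is $O((h+\Delta t+\sigma)^{\theta/2})$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:comp} and uniqueness, the map $q\mapsto c(T)$ is sequentially continuous on $Q$ for the weak topologies. Both terms of $\cJ$ are therefore weakly lower semicontinuous. The same is true of $\cJ_h$, because $\bar c_h^N$ depends continuously on the means $q^n$. As $Q$ is weakly compact, both minima are attained.

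Theorem \ref{thm:err} gives $\sup_Q|\cJ-\cJ_h|\le C(h+\Delta t+\sigma)^\theta$, which implies the stated estimate. Along any refinement, $(q_h)$ is thus a minimising sequence for $\cJ$, and each of its weak limits belongs to $Q^*$. Since the sum of the two lower semicontinuous terms of $\cJ$ converges, each of them converges. Hence the norms of the controls converge, and the convergence is strong. The last assertion follows by applying the growth condition to $q_h$.
\end{proof}

\end{document}
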